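# Choosing the Kanzow–Kleinmichel Parameter for Unit-Step Newton and Least Change Secant Methods Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract**

Newton and least change secant methods based on the Kanzow–Kleinmichel complementarity function depend on a parameter $\lambda\in(0,4)$, which Arenas, Martínez and Pérez select by running Newton's method on a grid. We study this selection for unit steps in exact arithmetic. Given a subset of a uniform grid, described by a Boolean circuit, we construct in polynomial time a linear complementarity problem and a starting point for which Newton's method converges at precisely those grid values. The matrix is nonsymmetric and positive definite, with condition number at most 22, and the solution is nondegenerate. A second subset can be prescribed independently for Frobenius-norm secant methods whose initial matrix has a 1% error in one entry. We also prove that it is NP-hard to distinguish problems on which some constant parameter gives fast convergence from problems on which no sequence of parameters gives convergence.

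**Key words:** complementarity problems; generalized Newton method; least change secant update methods; parameter selection; NP-hardness

## Elegir el parámetro de Kanzow–Kleinmichel para métodos de Newton y secantes de cambio mínimo con paso unitario es NP-difícil

**Resumen**

Con pasos unitarios y aritmética exacta, construimos problemas de complementariedad lineal fuertemente monótonos y puntos iniciales para los cuales los parámetros de una malla que dan convergencia forman un conjunto prescrito. Demostramos que es NP-difícil distinguir si algún parámetro constante da convergencia rápida o si ninguna sucesión de parámetros da convergencia.

**Palabras clave:** complementariedad; métodos cuasi-Newton; complejidad computacional

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the complementarity problem asks for a point $x$ with

$$x\ge 0,\qquad F(x)\ge 0,\qquad x^TF(x)=0. \tag{1}$$

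Many equilibrium models take this form [1]. Kanzow and Kleinmichel [2] rewrite (1) as $\Phi_\lambda(x)=0$, where the $i$th component of $\Phi_\lambda(x)$ is $\varphi_\lambda(x_i,F_i(x))$ and

$$\varphi_\lambda(u,v)=\sqrt{(u-v)^2+\lambda uv}-u-v,\qquad 0<\lambda<4. \tag{2}$$

The value $\lambda=2$ gives the Fischer–Burmeister function. Reformulations of this kind are solved by generalized Newton methods [3] and by quasi-Newton methods [4], [5].

Arenas, Martínez and Pérez [6] develop a local convergence theory for unit-step least change secant methods applied to $\Phi_\lambda$. Their theory does not say which $\lambda$ to use. In their experiments they run Newton's method for $\lambda=0.001,0.002,\dots,3.999$, call the fastest value $\lambda_{\min}$, and pass it to the secant methods. This raises two questions. Can an efficient rule, possibly one that varies $\lambda$ during the run as in [2], compete with the best constant parameter? Does a parameter that is good for Newton's method remain good for the secant methods?

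The closest negative results we know concern the minimum function, which has no parameter. Ben Gharbia and Gilbert [7] show that the Newton-min method can cycle on P-matrix problems, and Dussault, Frappier and Gilbert [8] bound from below the iteration count of a globalized version. Recent examples for quasi-Newton methods, such as [9], concern asymptotic rates on smooth problems. For a parameter of branch and bound, Balcan et al. [10] show that a grid fixed in advance can miss all the good values. We know of no earlier hardness result for the parameter in (2).

We answer both questions negatively for unit steps, the first under the assumption $\mathrm P\ne\mathrm{NP}$. The iteration can be made to read the digits of its own parameter, evaluate a prescribed circuit on them, and converge only if the circuit accepts. As a result, even finding a parameter that gives convergence is hard. The problems we construct are linear and strongly monotone, and so can themselves be solved in polynomial time [11].

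Three ingredients have earlier sources. Circulant matrices like the one in Section 3 appear in [7] and in Morris [12]. Encoding a computation in the run of an optimization method follows work on the simplex method [13], [14], and [14] also uses a clock to drive a circuit. Extracting digits of a real parameter by threshold gates is a known device for neural networks [15].

Section 2 describes the iteration on linear problems by one weight per variable. Section 3 gives a five-variable problem on which every sequence of parameters fails. Section 4 simulates circuits, and Section 5 proves the main theorems. Section 6 applies them to the procedure of [6], and Section 7 discusses their scope.

## 2 The iteration on a linear problem

Throughout, $F(x)=Mx+q$, arithmetic is exact, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. We allow the parameter to vary and write $\ell_k=\lambda_k/4$, or $\ell=\lambda/4$ when it is constant.

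**Algorithm 1.** Given $x^0$, matrices $A_k$ and parameters $\lambda_k\in(0,4)$, compute

$$x^{k+1}=x^k+(D_a+D_bA_k)^{-1}\Phi_{\lambda_k}(x^k),\qquad k=0,1,\dots,$$

where $D_a=\operatorname{diag}(a_i)$, $D_b=\operatorname{diag}(b_i)$ and $-(a_i,b_i)\in\partial\varphi_{\lambda_k}(x_i^k,F_i(x^k))$.

The subgradient is unique except at $(0,0)$. Our results hold for every choice there, including the one in [6]. Newton's method has $A_k=M$. A least change secant method takes $A_{k+1}$ nearest to $A_k$ in

$$V_k=\{A\in S: A(x^{k+1}-x^k)=F(x^{k+1})-F(x^k)\},$$

where $S$ is a subspace containing $M$.

The square root in (2) is a norm, with values $1,1,\sqrt\lambda$ at $(1,0),(0,1),(1,1)$. Hence $a_i,b_i\ge0$ and $a_i+b_i\ge2-\sqrt{\lambda_k}>0$. If $(D_a+D_bA_k)v=0$, then $v_i[A_kv]_i\le0$ for every $i$. The step is therefore defined whenever $A_k$ is positive definite. By Euler's identity for homogeneous functions, it satisfies

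$$a_ix_i^{k+1}+b_i\big(F_i(x^k)+[A_k(x^{k+1}-x^k)]_i\big)=0. \tag{3}$$

Fix $\varepsilon=10^{-5}$ and write

$$F(x)=\varepsilon\,(x-y(x)),\qquad y(x)=c+Wx.$$

We call an index $i$ a *cell* and $y_i$ its *input*, and we put $y^k=y(x^k)$. A number $t_i\in[0,\infty]$ is a *weight* of cell $i$ at $x$ if

$$x_i=d_iy_i(x),\qquad d_i=\frac{\varepsilon}{\varepsilon+t_i}\in[0,1].$$

In that case $F_i=-\varepsilon(1-d_i)y_i$, which equals $-t_ix_i$ when $t_i$ is finite.

**Lemma 2.1.** *Suppose that $A_k$ and $M$ have the same $i$th row and that $t_i^k$ is a weight at $x^k$. Then $t_i^{k+1}=a_i/b_i$ is a weight at $x^{k+1}$, and*

$$y_i^k>0\ \Longrightarrow\ t_i^{k+1}\le \ell_k\min\{1,t_i^k\}^2, \tag{4}$$

$$y_i^k<0\ \Longrightarrow\ t_i^{k+1}\ge \ell_k^{-1}\max\{1,t_i^k\}^2. \tag{5}$$

*Equality holds in (4) when $t_i^k=\infty$.*

*Proof.* Equation (3) reads $a_ix_i^{k+1}+\varepsilon b_i(x_i^{k+1}-y_i^{k+1})=0$, which gives the first assertion. We now drop the indices.

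If $y>0$ and $t=\infty$, the pair $(x,F)$ is a positive multiple of $(0,-1)$. There $(a,b)=(\lambda/2,2)$, so $a/b=\ell$.

If $y>0$ and $t<\infty$, the pair is a positive multiple of $(1,-t)$. Put $R=\sqrt{(1+t)^2-\lambda t}$ and $P=1+t+R$. Since $R\ge|1-t|$, we have $P\ge2\max\{1,t\}$. Also $(1+t-R)P=\lambda t$ and $P(P-2)=t(2P-\lambda)$. Differentiating (2) gives

$$2Rb=2P-\lambda>0,\qquad 2Ra=2R-2(1+t)+\lambda t=\frac{\lambda t(P-2)}{P}.$$

Thus $a/b=\lambda t^2/P^2$, which proves (4).

If $y<0$, exchange the two arguments of the symmetric function $\varphi_\lambda$. This replaces $t$ by $1/t$ and $a/b$ by $b/a$, so (5) follows from the preceding cases. $\square$

In particular, a weight $0$ persists while the input is positive, and a weight $\infty$ persists while it is negative.

We consider two *modes* of Algorithm 1.

- **Mode 0:** $A_k=M$ for all $k$.
- **Mode 1:** $A_0=M+\frac{\varepsilon}{100}e_1e_1^T$, and $A_k=M$ for $k\ge1$.

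**Lemma 2.2.** *Every least change secant method with $A_0=M$ runs in mode 0. Suppose that $A_0$ is as in mode 1 and that $x^1-x^0$ is a nonzero multiple of $e_1$. Then every least change method in the Frobenius norm runs in mode 1.*

*Proof.* Since $M\in V_k$, the equality $A_k=M$ implies $A_{k+1}=M$. In the second case, each $A\in V_0$ has the same first column as $M$. Hence $\|A-A_0\|_F^2=(\varepsilon/100)^2+\|A-M\|_F^2$, and $A_1=M$. $\square$

Both statements cover the "good" Broyden and Schubert updates. The first also holds for the "bad" Broyden update, which leaves a matrix unchanged if it already satisfies the secant equation.

Let $x^*$ be the solution. A run is *trapped* if $\|x^k-x^*\|\ge2/5$ for all $k$. It is *fast from step $k_0$* if $\|x^{k_0+r}-x^*\|\le2^{-2^r}$ for all $r\ge0$.

## 3 A problem on which all parameters fail

Let $\alpha=11/10$. A *ring* consists of five cells, indexed modulo 5, with inputs

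$$y_i=f_i-\alpha x_{i-1}.$$

The terms $f_i$ may depend on cells outside the ring. We assume in this section that the ring's rows of $A_k$ are those of $M$. Substituting $x_i=d_iy_i$ around the ring gives

$$(1+\alpha^5d_1\cdots d_5)\,y_i=\sum_{m=0}^4(-\alpha)^m d_{i-1}\cdots d_{i-m}\,f_{i-m}. \tag{6}$$

If all $f_i\in[0,1]$, then $|y_i|\le1+\alpha^2+\alpha^4<4$.

A cell is *full* if $t_i\le\varepsilon/100$, in which case $d_i\ge0.99$. It is *off* if $t_i\ge1$, in which case $d_i\le\varepsilon$. The ring is *locked* if three consecutive cells are full, off and full, in this order.

**Lemma 3.1.** *Suppose that at step $k$ the ring is locked and all $f_i\in[1-\varepsilon,1]$. Then some cell has $|x_i^k|\le4\varepsilon$, and the ring is locked at step $k+1$ for every $\lambda_k\in(0,4)$.*

*Proof.* Rotate the indices so that cells 1, 2, 3 are full, off and full. Then $|x_2|\le4\varepsilon$, and we obtain successively

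$$y_3\in[0.999,1.001],\qquad y_4\in[-0.11,-0.08],\qquad y_5\in[0.999,1.13].$$

By Lemma 2.1, at the next step cell 3 is full and cell 4 is off.

If $d_5\ge1/20$, then $t_5\le19\varepsilon$, and the next weight of cell 5 is at most $361\varepsilon^2<\varepsilon/100$. Cells 3, 4, 5 then lock the ring.

If $d_5<1/20$, then $y_1\ge0.999-1.1\cdot1.13/20>0.93$ and $y_2\le1-1.1\cdot0.99\cdot0.93<0$. Cells 1, 2, 3 then continue to lock it. $\square$

The next lemma shows that a pulse which ends abruptly drives the ring away from its solution permanently.

**Lemma 3.2.** *For $k\ge k_1$, let $f_1=\dots=f_4=1$ and $f_5=1-p^k$, with $p^k\ge0$. Suppose that all five weights vanish at step $k_1$, that $p^{k_1}\ge2$, and that $p^k<2$ implies $p^{k'}\le\varepsilon$ for all $k'>k$. Then at every step $k\ge k_1$ some cell has $x_i^k\le4\varepsilon$.*

*Proof.* By (6), for fixed weights, $y_1,y_3$ are nondecreasing in $p$ and $y_2,y_4,y_5$ are nonincreasing in $p$. At step $k_1$, each input differs from $10/21$ by at least $2/(1+\alpha^5)>10/21$. Thus $y_1,y_3>0$ and $y_2,y_4,y_5<0$, so $x_2<0$. At the next step $t_1=t_3=0$ and cells 2, 4, 5 are off. Call such a state *held*.

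In a held state with $p=0$, the inputs $y_1,y_3,y_5$ lie within $5\varepsilon$ of 1, and therefore $y_2,y_4<0$. By monotonicity, $y_1,y_3>0$ and $y_2,y_4<0$ for every $p\ge0$. Hence $x_2\le0$ and the next state is locked.

If also $p\ge2$, then (6) gives $y_5\le1+5\varepsilon-0.99p<0$, so the next state is again held. If $p<2$, Lemma 3.1 applies at all later steps. $\square$

Let $C$ be the cyclic shift, $[Cx]_i=x_{i-1}$. Its eigenvalues give

$$v^T(I+\alpha C)v\ge\big(1-\alpha\cos\tfrac\pi5\big)\|v\|^2\ge0.11\|v\|^2,\qquad\|I+\alpha C\|=2.1. \tag{7}$$

**Theorem 3.1.** *Let $M=\varepsilon(I+\alpha C)$, $q=-\varepsilon(1,1,1,1,1)^T$ and $x^0=(1,0,1,0,0)^T$. The run in mode 0 is trapped for every sequence of parameters in $(0,4)$.*

*Proof.* Every component of the unique solution equals $10/21$. The point $x^0$ has weights $(0,\infty,0,\infty,\infty)$, so the ring is locked. Lemma 3.1 applies at every step, and $10/21-4\varepsilon>2/5$. $\square$

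Multiplying $q$ and $x^0$ by a positive number multiplies $x^*$ and all iterates by that number. The radius of convergence in [6, Theorems 3.1 and 5.1] therefore has no positive lower bound depending only on $M$, however the parameter is chosen.

## 4 Simulation of circuits

### 4.1 Circuits and admissible problems

A *circuit* has gates in levels $0,\dots,J$, with $J\ge1$ and a single output gate in level $J$. Level 0 has two gates, with values $1-\mu$ and $\mu$, where $\mu\in\{0,1\}$. Each level $r\ge1$ receives a number $\ell^{(r)}\in(0,1)$. A gate $i$ in that level has the *argument*

$$\gamma_i+\beta_i\ell^{(r)}+\sum_j\omega_{ij}\nu_j.$$

The coefficients are integers with $\omega_{ij}\ge0$, and the $\nu_j$ are the values of level $r-1$. The value $\nu_i$ is 1 if the argument exceeds $-1$, and 0 otherwise. An evaluation is *clean* if no argument lies in $(-1,1)$.

The OR and AND of $m$ values have arguments $2\sum\nu_j-1$ and $2\sum\nu_j-2m+1$, which never lie in $(-1,1)$. An OR of one value copies it to the next level.

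A rational triple $(M,q,x^0)$ is *admissible* if it has the following properties.

**P1.** $v^TMv\ge0.1\varepsilon\|v\|^2$ for all $v$, and $\|M\|\le2.2\varepsilon$.

**P2.** $x^0\ge0$, and the unique solution satisfies $x^*+F(x^*)>0$.

The condition number of such a matrix is at most 22. Assumptions H1–H4 of [6] hold for every $\lambda$, since $F'$ is constant, $\Phi_\lambda'(x^*)$ exists and is nonsingular, and $M$ satisfies every secant equation.

### 4.2 The construction

Given a circuit, put $T=2J+3$. We define a problem by listing its cells and their inputs.

*The probe.* This is cell 1, with $y_1=1$. Put $z_1=4x_1-2$.

*The clock.* For $m=1,\dots,T$, a cell $[m]$ has input $2z_m-1$, and we put $z_{m+1}=2x_{[m]}/\varepsilon$.

*The layers.* There are layers $1,\dots,T$. A cell $i$ in layer $m<T$ has input

$$y_i=z_{m+1}+\kappa L_i.$$

Layer $T$ consists of one cell, the *alarm*, with input $-z_{T+1}+\kappa L_i$.

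Layer 1 contains a *reference* cell, with $L_i=x_1-0.75$, and a *flag*, with $L_i=x_1-0.998$. In a layer $m\ge2$,

$$L_i=\hat\gamma_ix_e-\hat\beta_iF_e(x)+\sum_j\hat\omega_{ij}x_j-\frac\varepsilon4, \tag{8}$$

where $j$ ranges over layer $m-1$ and $e$ is the reference cell of that layer. The nonzero coefficients are as follows.

- Each layer $2,\dots,T-1$ has a reference cell, with $\hat\gamma_i=1$.
- A *negation* of cell $j$ has $\hat\gamma_i=1$ and $\hat\omega_{ij}=-2$.
- Layer 2 represents level 0 by a copy of the flag ($\hat\gamma_i=-1$, $\hat\omega_{ij}=2$) and a negation of the flag.
- For $0\le r\le J$, layer $2r+3$ contains the negations of the cells representing level $r$. In particular, the alarm negates the output.
- For $1\le r\le J$, layer $2r+2$ represents level $r$. The cell of gate $i$ has $\hat\gamma_i=\gamma_i+\sum_j\omega_{ij}$, $\hat\beta_i=\beta_i$, and coefficient $-\omega_{ij}$ on the negation of gate $j$.

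*The ring.* Five further cells form a ring with $f_1=\dots=f_4=1$ and $f_5=1-p$, where $p=-Kx_{\rm alarm}$.

Let $\Omega$ be the largest value of $|\hat\gamma_i|+|\hat\beta_i|+\sum_j|\hat\omega_{ij}|$. The constants are

$$Z=(6/\varepsilon)^{T+1},\qquad\eta=\frac1{8\Omega},\qquad\kappa=\frac{\eta}{3\Omega Z},\qquad K=\frac{128Z}{\varepsilon^2}.$$

The probe starts at $1/2$, with weight $\varepsilon$. The ring cells start at $10/21$, with weight 0. All other cells start at 0, with weight $\infty$.

At any point where all cells have weights, $|x_i|\le|y_i|$ and $|F_i|\le\varepsilon|y_i|$. Induction along the clock gives $|z_m|\le(6/\varepsilon)^m\le Z$. Induction over the layers then gives $|L_i|\le3\Omega Z$, and hence

$$|\kappa L_i|\le\eta\ \text{ in every layer},\qquad |y_i|\le2Z\ \text{ outside the ring}. \tag{9}$$

**Lemma 4.1.** *There are integers $\rho_i\ge1$, with $\log\rho_i=O(T(T+\log n))$, such that multiplying both $x_i$ and $F_i$ by $\rho_i$ makes the problem admissible. In either mode, the iterates are multiplied by the same factors.*

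*Proof.* Assign depth 0 to the probe, $m$ to clock cell $[m]$, $T+m$ to layer $m$, and $2T+1$ to the ring. Apart from the coupling within the ring, each input depends only on cells of smaller depth. All entries of $W$ are at most $K$ in absolute value.

Take $\rho_i=(100nK)^{2T+1-\operatorname{depth}(i)}$. The new entries $\rho_iW_{ij}/\rho_j$, other than the ring coupling, are at most $1/(100n)$ in absolute value. They form a matrix of norm at most $0.01$, so P1 follows from (7).

Consider the point with weight $\infty$ at the alarm and weight 0 elsewhere. There all $z_m\ge1$, and the ring cells equal $10/21$. By (9), the alarm has negative input and every other cell has positive input. This point is a solution satisfying P2.

Finally, $\partial\varphi_\lambda$ is unchanged by positive scaling of its argument, and a diagonal similarity fixes $e_1e_1^T$. Thus (3) is preserved in both modes. $\square$

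### 4.3 Behavior of the iterates

We work in the unscaled variables, in mode $\mu$, with arbitrary parameters $\lambda_k$.

**Lemma 4.2.** *The first step changes only the probe. In mode 0, $x_1^1\in(0.998,1]$, and in mode 1, $x_1^1\in(0.99,0.998)$. Moreover,*

$$z_m^k=0\quad(k<m),\qquad z_m^k\ge1\quad(k\ge m). \tag{10}$$

*A cell in layer $m$ has negative input for $k<m$, and hence has weight $\infty$ and value 0 for $k\le m$.*

*Proof.* At $x^0$ all $z_m$ vanish. The clock inputs equal $-1$, and the inputs in layer 1 are negative. In later layers, (9) gives $|F_e|\le\varepsilon\eta$, so

$$L_i\le\Omega\varepsilon\eta-\varepsilon/4<0. \tag{11}$$

All these cells remain at 0 after one step. The ring weights remain 0, so the ring does not move either.

For the probe, the computation in Lemma 2.1 gives $\tau=a_1/b_1\le\varepsilon^2$. With $\delta=\mu/100$, equation (3) yields

$$x_1^1=\frac{1+\delta/2}{1+\delta+\tau/\varepsilon},$$

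which lies in the stated interval. In both modes the probe therefore has a weight at most $\varepsilon/3$ at $x^1$. From now on Lemma 2.1 applies to every cell. It gives $x_1^k\ge3/4$ for $k\ge1$, which proves (10) for $m=1$.

Assume (10) for some $m\le T$. Cell $[m]$ has input $-1$ before step $m$, so its value is 0 through step $m$. Afterwards its input is at least 1 and its weight is below 1, so its value is at least $\varepsilon/2$. This proves (10) for $m+1$.

The last assertion follows by induction on the layer. For $m\ge2$ and $k<m$, the cells of layer $m-1$ vanish and $z_m^k=z_{m+1}^k=0$, so (11) holds again. $\square$

A cell in layer $m$ *fires* if $y_i^m>0$, is *silent* if $y_i^m<0$, and is *undecided* otherwise. In the last case, Algorithm 1 uses an arbitrary subgradient. For $m\ge2$, define the *score*

$$\sigma_i=\hat\gamma_i+\hat\beta_i\ell_{m-1}+\sum_{j\text{ fires}}\hat\omega_{ij}.$$

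**Lemma 4.3.** *All reference cells fire. If $\sigma_i\le-1$ and no undecided $j$ has $\hat\omega_{ij}>0$, then $i$ is silent. If $\sigma_i\ge1$ and no undecided $j$ has $\hat\omega_{ij}<0$, then $i$ fires.*

*Proof.* The first reference cell fires by Lemma 4.2. Suppose that the reference cell $e$ of layer $m-1$ fires, and consider step $m$. By (9) and (10), each cell $j$ of that layer has input $z_m(1+\theta_j)>0$, with $|\theta_j|\le\eta$.

Put $d=\varepsilon/(\varepsilon+\ell_{m-1})\ge\varepsilon/2$. If $j$ fires, its weight is now exactly $\ell_{m-1}$, so $x_j=dz_m(1+\theta_j)$. In particular, $F_e=-\ell_{m-1}x_e$. If $j$ is silent, then $x_j=0$, and if it is undecided, then $x_j\ge0$. Equation (8) gives

$$\Big|\frac{L_i}{dz_m}-\sigma_i-\sum_{j\text{ undecided}}\hat\omega_{ij}\frac{x_j}{dz_m}\Big|\le\Omega\eta+\frac12<1.$$

Since $y_i^m=\kappa L_i$, both implications follow. The next reference cell has score 1 and no coefficients $\hat\omega_{ij}$, so it fires. $\square$

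**Theorem 4.1.** *From a circuit with levels $0,\dots,J$, one can compute in polynomial time an admissible problem and an integer $\Lambda=O(T(T+\log n))$, where $T=2J+3$, with the following properties. Run Algorithm 1 in mode $\mu$, and evaluate the circuit with this $\mu$ and with $\ell^{(r)}=\lambda_{2r+1}/4$.*

1. *If the output is 0, the run is trapped.*
2. *If the parameter is constant, the evaluation is clean and the output is 1, then*
$$\|x^k-x^*\|\le2^\Lambda\,\ell^{\,2^{k-T-2}}\qquad(k\ge T+2). \tag{12}$$

*Proof.* We use the problem of Lemma 4.1, whose data have polynomial bit length.

We first show that the cell of every gate with value 0 is silent. The flag fires in mode 0 and is silent in mode 1. Thus a cell of level 0 fires if its gate has value 1 and is silent otherwise.

Suppose the claim holds for one level. The negations of its gates with value 0 then fire. Since $\omega_{ij}\ge0$, the score of each gate in the next level is at most its argument. Its cell has no positive coefficient $\hat\omega_{ij}$, so Lemma 4.3 makes it silent whenever the gate has value 0. This proves the claim.

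In a clean evaluation, the same induction also shows that the cells of gates with value 1 fire. Indeed, no cell is then undecided, and the scores equal the arguments. Consequently the alarm fires in case 1 and is silent in case 2.

In both cases $p^k=0$ for $k\le T$. The ring stays at $10/21$ during those steps, and its weights vanish through step $T+1$. For $k>T$, the alarm's input lies in $[-2Z,-1/2]$, so $p^k\ge0$.

*Case 1.* The alarm has weight $\ell_T$ at step $T+1$, and therefore $p^{T+1}\ge K\varepsilon/4\ge2$. If $p^k<2$ at a later step, the alarm has $d<4/K$, so its weight is at least $\varepsilon K/8\ge1$. By (5), all its later weights are at least $(\varepsilon K/8)^2$. Hence

$$p^{k'}\le2ZK\,\frac{\varepsilon}{(\varepsilon K/8)^2}=\varepsilon\qquad(k'>k).$$

By Lemma 3.2, at each step $k>T$ some ring cell is more than $2/5$ away from its value in $x^*$. For $k\le T$ we have $x_{[T]}^k=0$, whereas $x^*_{[T]}\ge1$. Since all $\rho_i\ge1$, the run is trapped.

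*Case 2.* The alarm's input is always negative, so its value is always 0 and the ring never moves. From step $T+1$ on, every other cell has positive input. By (4), its weight at a step $k\ge T+2$ is at most $\bar t=\ell^{2^{k-T-2}}$. After scaling, these cells satisfy $|F_i(x^k)|\le2Z\rho_1\bar t$ and $F_i(x^*)=0$. The alarm component of $x^k-x^*$ vanishes, so P1 gives

$$0.1\varepsilon\|x^k-x^*\|^2\le(x^k-x^*)^T(F(x^k)-F(x^*))\le2\sqrt n\,Z\rho_1\bar t\,\|x^k-x^*\|.$$

This proves (12) with $\Lambda=\lceil\log_2(20nZ\rho_1/\varepsilon)\rceil$. $\square$

On these problems $M_{11}=\varepsilon$. By Lemmas 2.2 and 4.2, mode 1 is the run of every Frobenius-norm least change method started from $M$ with this entry increased by 1%.

## 5 The complexity of choosing the parameter

We begin with a circuit that reads the digits of the parameter.

**Lemma 5.1.** *Let $N,h\ge1$ and $Q\ge2$ be integers. With $2h$ levels, $O(h^2Q)$ gates and coefficients of polynomial bit length, one can compute values $E_{r,g}$, for $1\le r\le h$ and $0\le g<Q$, with the following properties.*

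1. *Whatever numbers the levels receive, for each $r$ at most one $E_{r,g}$ equals 1.*
2. *If all levels receive $\ell$ and $E_{r,g_r}=1$ for every $r$, then $j=\sum_rg_rQ^{h-r}$ satisfies $|N\ell-j|<1/2$.*
3. *If all levels receive $\ell$ and $|N\ell-j|\le1/4$ for an integer $0\le j<Q^h$, then the evaluation is clean, and $E_{r,g}=1$ precisely when $g$ is the $r$th base-$Q$ digit of $j$.*

*Proof.* Put $w_r=Q^{h-r}$ and

$$\underline j_r=\sum_{s<r}w_s\sum_g gE_{s,g},\qquad \overline j_r=\sum_{s<r}w_s\Big(Q-1-\sum_g(Q-1-g)E_{s,g}\Big).$$

Let $\xi=N\ell^{(2r-1)}+1/2$. For each $g$, place in level $2r-1$ two gates with arguments

$$8(\xi-\overline j_r-gw_r)-1,\qquad 8(\underline j_r+(g+1)w_r-\xi)-1.$$

Their coefficients on the earlier values are nonnegative. Let $E_{r,g}$ be their AND, and carry the earlier values forward by copying. Then

$$E_{r,g}=1\iff\overline j_r+gw_r<\xi<\underline j_r+(g+1)w_r. \tag{13}$$

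If assertion 1 holds for $s<r$, then $\underline j_r\le\overline j_r$, and the intervals in (13) are disjoint. This proves assertion 1 by induction.

If all earlier digits are present, then $\underline j_r=\overline j_r=\sum_{s<r}g_sw_s$. Taking $r=h$ in (13) gives assertion 2.

In assertion 3, $\xi\in[j+1/4,j+3/4]$. Thus (13) selects the successive digits of $j$. The evaluation is clean because $\xi$ is at distance at least $1/4$ from every integer. $\square$

**Theorem 5.1.** *Let $N\ge2$ be given in binary, and let $G_0,G_1\subseteq\{1,\dots,N-1\}$ be described by Boolean circuits. One can compute in polynomial time an admissible problem and a polynomially bounded integer $k_0$ such that, in each mode $\mu$:*

1. *If $\lambda$ is constant and $|N\lambda/4-j|\le1/4$ for some $j\in G_\mu$, the run is fast from step $k_0$.*
2. *If $\lambda$ is constant and $|N\lambda/4-j|\ge1/2$ for all $j\in G_\mu$, the run is trapped.*
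3. *If $G_\mu$ is empty, the run is trapped for every sequence of parameters in $(0,4)$.*

*Proof.* Apply Lemma 5.1 with $Q=2$ and $h=\lceil\log_2N\rceil$. By De Morgan's laws, each Boolean circuit can be rewritten using only AND and OR gates, with $E_{r,1}$ standing for the $r$th bit and $E_{r,0}$ for its complement. Use the two gates of level 0 to select the circuit for $G_\mu$. Let the output be the AND of its result and of all the values $E_{r,0}\vee E_{r,1}$.

If the output is 1, the digits describe some $j\in G_\mu$. For a constant parameter, this $j$ satisfies $|N\ell-j|<1/2$. Assertions 2 and 3 now follow from Theorem 4.1.

In assertion 1, the evaluation is clean and the output is 1. Moreover $\ell\le1-3/(4N)$, so $\ell^N<1/2$. Take $k_0=T+2+\lceil\log_2(N(\Lambda+1))\rceil$. By (12), the error at step $k_0+r$ is at most $2^{\Lambda-(\Lambda+1)2^r}\le2^{-2^r}$. $\square$

For an admissible problem and an integer $k_0$ written in unary, consider the following alternatives in mode 0.

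**(Y)** Some constant rational $\lambda$ gives a run that is fast from step $k_0$.

**(N)** Every sequence of parameters in $(0,4)$ gives a trapped run.

**Theorem 5.2.** *It is NP-hard to distinguish (Y) from (N), even if the parameter in (Y) is promised to lie in $[2,3)$. Moreover, unless $\mathrm P=\mathrm{NP}$, no rule has both of the following properties on admissible problems:*

1. *It computes a rational $\lambda_k\in(0,4)$ in time polynomial in $k$ and the size of the problem.*
2. *Its run in mode 0 converges to $x^*$ whenever the run for some constant parameter does.*

*Proof.* Given a Boolean formula in $m$ variables, identify its assignments with the integers $0\le v<2^m$. Apply Theorem 5.1 with $N=2^{m+2}$ and

$$G_0=G_1=\{2^{m+1}+v: v\text{ satisfies the formula}\}.$$

A satisfying assignment gives (Y), with $\lambda=2+v/2^m$. If there is none, (N) holds.

Suppose that a rule as described exists. Compute its parameters $\lambda_0,\dots,\lambda_T$ and evaluate the circuit on them in rational arithmetic. If the formula is satisfiable, the run converges, so the output is 1 by Theorem 4.1. Otherwise $G_0$ is empty and the output is 0. This decides satisfiability in polynomial time. $\square$

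Thus, unless $\mathrm P=\mathrm{NP}$, no polynomial-time rule comes within any finite factor of the iteration count of the best constant parameter. Knowing $x^*$ does not help, since it is explicit in the construction.

The tuned Newton runs in [6] take fewer than ten iterations, so small values of $k_0$ are of particular interest. We use the following result [16]: under the exponential time hypothesis, no algorithm decides whether a graph on $Q$ vertices has a clique of size $h$ in time $f(h)Q^{o(h)}$, for any computable $f$.

**Theorem 5.3.** *Under the exponential time hypothesis, no algorithm distinguishes (Y) from (N) on inputs of bit length $s$ in time $f(k_0)\,s^{o(k_0)}$, for any computable $f$.*

*Proof.* Take a simple graph on $\{0,\dots,Q-1\}$ and $2\le h\le Q$. Apply Lemma 5.1 with $N=Q^{h+1}$, and add three levels computing

$$\bigwedge_{r<r'}\ \bigvee_{g,g'\text{ adjacent}}(E_{r,g}\wedge E_{r',g'}).$$

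Theorem 4.1 gives a problem of size polynomial in $Q$, with $T=4h+9$ and $\Lambda+1\le c_0h^2\log_2Q$ for an absolute constant $c_0$.

If there is no clique of size $h$, assertion 1 of Lemma 5.1 forces the output to be 0, and (N) holds. Otherwise, let the digits of $j$ list a clique and take $\ell=j/N\in(0,1/Q)$. The evaluation is clean with output 1. By (12), (Y) holds with $k_0=T+2+\lceil\log_2(c_0h^2)\rceil=O(h)$. The stated running time would therefore contradict [16]. $\square$

## 6 Some examples

We first express the results in terms of the stopping test of [6], which is $\|\Phi_\lambda(x^k)\|<10^{-5}\sqrt n$. We have

$$|\varphi_\lambda(u,v)|\ge(1-\ell)\,|\min\{u,v\}|.$$

To see this, write the square root in (2) as $R=\sqrt{(1-\ell)(u-v)^2+\ell(u+v)^2}$. If $u+v>0$, then $|\varphi_\lambda|=4(1-\ell)|uv|/(R+u+v)$, and the denominator is at most $4\max\{u,v\}$. Otherwise $\varphi_\lambda\ge(1-\ell)(|u-v|-u-v)=2(1-\ell)|\min\{u,v\}|$.

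If $F$ has Lipschitz constant $L$ and is strongly monotone with modulus $m$, then $\|x-x^*\|\le\frac{1+L}{m}\|\min\{x,F(x)\}\|$ for all $x$ [17]. For an admissible problem and $\lambda\le3.999$, it follows that $\|\Phi_\lambda(x)\|\ge10^{-10}\|x-x^*\|$.

Now multiply $q$ and $x^0$ by $10^6n$. A trapped run with parameters at most $3.999$ never passes the test. A fast run passes it within $k_0+O(\log\log n)$ steps, since P1 makes $\Phi_\lambda$ Lipschitz with an absolute constant.

**Example 1.** Take $N=4000$, which gives the grid of [6]. Let $G_0$ and $G_1$ be nonempty complementary subsets of $\{1,\dots,3999\}$. At every grid value exactly one of the two modes converges, and at no $\lambda\in(0,4)$ do both converge. With a sufficiently large iteration limit, the procedure of [6] selects $\lambda_{\min}=j/1000$ with $j\in G_0$. The "good" Broyden and Schubert methods, started with the 1% error of mode 1, fail at this value. They converge at every grid value where Newton's method fails.

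**Example 2.** Take $N=2^m$ and let $G_0$ consist of the odd integers below $N$. The problem has size polynomial in $m$, while the set of constant parameters for which Newton's method converges has at least $2^{m-1}$ connected components. If instead $G_0$ is a single integer, that set has nonempty interior and lies in an interval of length $2^{2-m}$.

## 7 Conclusions

For the unit-step methods of [6], the grid parameters that give convergence can form an arbitrary set, even on strongly monotone linear problems with bounded condition number and a nondegenerate solution. The sets for Newton's method and for a Frobenius-norm secant method with a slightly inexact initial matrix can be unrelated. Unless $\mathrm P=\mathrm{NP}$, no efficient rule, constant or adaptive, converges whenever the best constant parameter does.

These are worst-case results for prescribed starting points. Our matrices are nonsymmetric and have the small fixed scale $10^{-5}$. In the reductions, the entries of $q$ have polynomial bit length but widely different magnitudes. We leave open whether the same hardness holds for symmetric matrices, and how well the best iteration count can be approximated when a line search is added.
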